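\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\He}{\operatorname{He}}

\title{Sparse Logits Break the Compression Barrier\\ in Autoregressive Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haris and Onak proved that attention over $n$ tokens in dimension $d=\Omega(\log n)$
needs a key-value (KV) cache of $\Omega(nd)$ bits, and argued that sparsity of $QK^T$
does not help unless its pattern is known. We ask how sparse $QK^T$ must be for this
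barrier to fail. Suppose that each row has at most $s$ entries outside $[-\tau,\tau]$,
of any size and at unknown positions. For $d=O(\log n)$ and $\tau=o(\log n)$, we give a
deterministic algorithm with error $1/\mathrm{poly}(n)$ whose space and amortized time
per token are $s\cdot n^{o(1)}$. It needs no bound on the norms of the embeddings, and
neither the factor $s$ nor the condition on $\tau$ can be removed. In higher dimensions
the barrier returns, but much later than at $d\approx\log n$. For constant $\tau$ and
constant error it returns at $d\approx\log^3 n$, and for any promise on the tails of
the rows we determine the critical dimension up to a factor $O(\log d)$. Finally, for
rows that are sub-Gaussian with variance proxy $\sigma^2$ apart from a few outliers, we
prove a sharp threshold: linear space is necessary if $\sigma\sqrt d\geq\ln n$, and
sublinear space suffices if $\sigma\sqrt d\leq\ln n-C(\ln\ln n)^2$. These algorithms
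share one eviction rule, which never looks at a query.
\end{abstract}

\section{Introduction}
To generate a token, a Transformer compares a query with the key of every earlier
token. It turns the resulting inner products, called \emph{logits}, into softmax
weights and averages the earlier values with these weights. The keys and values are
kept in the \emph{KV cache}, which grows with the context. Haris and Onak \cite{HO25}
showed that this growth is unavoidable in the worst case. Once $d=\Omega(\log n)$, any
token can be singled out by some future query, so even an approximation algorithm must
remember $\Omega(nd)$ bits.

They also considered sparse logit matrices $QK^T$. If the nonzero entries are confined
to a sliding window of width $W$, then space about $Wd$ is necessary and sufficient. If
we know only that $99\%$ of the entries are close to zero, the $\Omega(nd)$ bound
persists. They concluded that sparsity must be accompanied by further structure, such
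as knowledge of the pattern.

The $99\%$ promise is a weak one, however. When $d=\Theta(\log n)$, the decisive row of
their hard instance has a spike of height $\Theta(\log n)$ above a background whose
largest entries are also $\Theta(\log n)$. This leaves the following question:
\begin{center}
\textit{If every row of $QK^T$ has only a few large entries, at unknown positions,\\
how small must the other entries be for the KV cache to become compressible?}
\end{center}

One might expect that nothing can be evicted, since the next large entry could land on
any token. We show that it cannot land on any token. Because $QK^T$ has rank at most
$d$, all sufficiently large entries of all sparse rows lie in a small set of columns,
and such a set can be maintained online from the keys alone. We then determine how
large $d$ must be for this phenomenon to disappear.

\subsection{Related Work}
\paragraph{KV Cache Compression}
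Provable compression usually assumes bounded embeddings. \textsc{SubGen} \cite{ZHMK24}
needs bounded queries and clusterable keys. If $\|q\|\|k\|\leq R$, discrepancy methods
\cite{KSH25,LAK26,CFI26a} lead to space $e^{(1+o(1))R}$ at constant error, which is
nearly optimal in high dimension. Closest in motivation is the work of Chen et al.\
\cite{CFI26b}, who assume that \emph{every} key--query cosine lies in a given interval
around zero and show that sampling is then nearly optimal. These bounds in terms of $R$
become vacuous as soon as one logit can reach $\ln n$. We allow each query its own set
of unbounded outliers.

Closest in method is LevAttention \cite{KBKW24}, which uses leverage scores to find a
small query-independent set containing all heavy entries of polynomial attention. Its
guarantee compares an entry with the norm of the whole row. For softmax with outliers,
we need to compare an entry with the row \emph{after its outliers are removed}.

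\paragraph{Fast Attention and Its Limits}
Alman and Song \cite{AS23} compute attention in time $n^{1+o(1)}$ when $d=O(\log n)$
and the entries of $Q$ and $K$ are so small that all logits are $o(\log n)$.
Aliakbarpour et al.\ \cite{ABYZ25} allow a few large entries in $Q$ and $K$, which can
be recognized by inspecting these matrices. Our promise concerns only the product
$QK^T$. On the negative side, Haverbeck et al.\ \cite{HAP26} show that finding the
relevant tokens is conditionally hard even when the softmax \emph{weights} are
concentrated. Sparse weights and sparse logits behave very differently
(Remark~\ref{rem:weights}).

\paragraph{Low-Rank Matrices and Spanners}
Our tools have a long history. Applying a polynomial entrywise to a low-rank matrix is
the method behind Alon's bound for perturbed identity matrices \cite{Alon09} and
Valiant's algorithm for outlier correlations \cite{Val15}. Orthogonal polynomials play
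a similar role for spherical codes \cite{DGS77}. Volumetric spanners were introduced by
Hazan and Karnin \cite{HK16}, and we use the local search of Bhaskara, Mahabadi and
Vakilian \cite{BMV23}. Peeling off disjoint certificates to tolerate exceptions is
familiar from graph connectivity \cite{NI92} and robust coresets \cite{AHY08}. Our
lower bounds apply the reduction of \cite{HO25} to instances that respect the promise.

\subsection{Our Contributions and Results}
At step $t\leq n$, the algorithm receives $(q_t,k_t,v_t)\in(\R^d)^3$ and must
approximate
\begin{align}
\Attn(q_t,K_t,V_t)=\frac{\sum_{i\leq t}e^{x_i}v_i}{\sum_{i\leq t}e^{x_i}},
\qquad\text{where } x_i=q_t^Tk_i,
\label{eq:attn}
\end{align}
to within a factor $1\pm\eta$ in every coordinate. We call $(x_1,\dots,x_t)$ the
\emph{row} of step $t$. For $1\leq s\leq n$, a row is \emph{$(s,\tau)$-sparse} if at
most $s$ of its entries have $|x_i|>\tau$. Our first theorem settles the regime of
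logarithmic dimension.

\begin{theorem}\label{thm:log}
Let $d=O(\log n)$, $\tau=o(\log n)$ and $\eta=1/\mathrm{poly}(n)$. There is a
deterministic algorithm for $(s,\tau)$-sparse rows that uses $s\cdot n^{o(1)}$ words
and $s\cdot n^{o(1)}$ amortized time per token. Conversely, for $d=\Theta(\log n)$ and
constant $\eta$, every algorithm needs $\Omega(s)$ bits, and it needs $n^{\Omega(1)}$
bits if $\tau=\Omega(\log n)$, even when $s=1$.
\end{theorem}

In particular, the almost linear running time of \cite{AS23} survives $n^{o(1)}$
arbitrary outliers in every row. If the small entries are exactly zero, we obtain a
tight answer in every dimension. Compared with a sliding window of width $s$, not
knowing the pattern costs a factor of $d$.

\begin{theorem}\label{thm:exact}
On $(s,0)$-sparse rows, attention can be computed exactly by a deterministic algorithm
that stores at most $sd$ tokens, one more vector and a counter. For $d\geq2$ and
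constant $\eta$, every algorithm needs $\Omega(d\cdot\min\{n,sd\})$ bits.
\end{theorem}

Next we allow any promise on the tails of the rows. A \emph{profile} is a
non-increasing function $f:[0,\infty)\to\{1,\dots,n\}$. A row \emph{obeys} $f$ if it is
$(f(u),u)$-sparse for every $u\geq0$. For real $1<m\leq n$, define
\begin{align}
\Delta_f(m):=\sup_{u>0}\frac{(\ln m)^2\,\ln(m/f(u))}{u^2}.
\end{align}
Up to a logarithmic factor, this is the dimension at which $m$ tokens become necessary.

\begin{theorem}\label{thm:profile}
Let $\eta$ be constant, let $d\geq\max\{3,2\ln m\}$, and consider rows that obey $f$.
\begin{enumerate}
\item[(a)] If $d\geq8\Delta_f(m)$, every algorithm needs $\Omega(md)$ bits.
\item[(b)] If $576\,d\ln d<\Delta_f(m)$, then $O(md^2\log(nd))$ words suffice.
\end{enumerate}
\end{theorem}

For example, take constant $\tau>0$ and $s=n^{o(1)}$. Then space $n^{o(1)}$ suffices as
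long as $d=o(\log^3n/\log\log n)$, and the full $\Omega(nd)$ barrier returns at
$d=\Theta(\log^3n)$ (Corollary~\ref{cor:cube}). We do not close this gap.
Proposition~\ref{prop:gap} shows that it is the same as the known gap for the
approximate rank of the identity matrix.

Our last result has no such gap. The usual $1/\sqrt d$ scaling of attention is meant to
give the logits constant variance, which suggests the \emph{sub-Gaussian profile}
\begin{align}
f_{\sigma,s}(u):=\min\left\{n,\ s+\left\lfloor 2n\,e^{-u^2/(2\sigma^2)}\right\rfloor\right\}.
\end{align}
This constrains only the histogram of each row. The keys and queries remain worst-case.

\begin{theorem}\label{thm:gauss}
Fix $\sigma>0$ and $\eta\in(0,1)$, let $1\leq s\leq\sqrt n$, and consider rows that
obey $f_{\sigma,s}$.
\begin{enumerate}
\item[(a)] If $\sigma\sqrt d\geq\ln n$, every algorithm needs $\Omega(nd)$ bits.
\item[(b)] If $\sigma\sqrt d\leq(1-\gamma)\ln n$, where $\gamma\in(0,1)$ may depend on
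$n$, then $n^{1-\gamma/(21\ln\ln n)}\cdot\mathrm{polylog}(n)$ words suffice.
\end{enumerate}
In particular, for a suitable constant $C$, $o(n)$ words suffice whenever
$\sigma\sqrt d\leq\ln n-C(\ln\ln n)^2$.
\end{theorem}

Part (a) uses random keys. Part (b) shows that no other choice of keys and queries,
whatever their norms, can improve even the leading constant of this threshold.

\section{Preliminaries}
\subsection{The Streaming Model}
As in \cite{HO25}, the stream is fixed in advance, $\eta\in(0,1)$, and all outputs must
be correct with probability at least $9/10$. Since the guarantee is multiplicative, we
take the values to be nonnegative. For signed values, treating the positive and
negative parts separately gives coordinatewise error $\eta\cdot\Attn(q_t,K_t,|V_t|)$.
Our algorithms are correct at every step whose row satisfies the promise, even if other
rows violate it. In our lower bounds all rows satisfy it.

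Lower bounds count the bits carried from one step to the next. Upper bounds count
words, each holding a real number, and arithmetic operations, including exponentials.
No information is hidden in the precision. The words carried between steps are input
coordinates, counters, and sums of monomials of degree $O(\log n)$ in the input
coordinates. For fixed-point inputs with $\mathrm{polylog}(n)$ bits, each of them has
$\mathrm{polylog}(n)$ bits.

To approximate \eqref{eq:attn} within $1\pm\eta$, it suffices to approximate the
denominator and each coordinate of the numerator within $1\pm\eta/3$.

\subsection{The Reduction from \textsc{Index}}
In \textsc{Index}, Alice holds $N$ bits and sends one message to Bob, who must output a
bit of his choice. Success probability $2/3$ requires $\Omega(N)$ bits of
communication \cite{KNR99}. We use the reduction of \cite{HO25} in the following form.

\begin{lemma}\label{lem:index}
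Let $m<n$, and let $k_1,\dots,k_m,q^{(1)},\dots,q^{(m)}\in\R^d$. Write
$x_{ij}=(q^{(i)})^Tk_j$. Suppose that for every $i$ the row $(x_{ij})_{j\leq m}$ obeys
$f$ and
\begin{align}
\sum_{j\neq i}e^{x_{ij}}\leq\frac{1-\eta}{2}\,e^{x_{ii}}.\label{eq:spike}
\end{align}
Then every algorithm for rows obeying $f$ needs $\Omega(md)$ bits.
\end{lemma}
\begin{proof}
Alice arranges $md$ bits into vectors $v_1,\dots,v_m\in\{0,1\}^d$, inserts the tokens
$(0,k_j,v_j)$, and sends the memory state. To learn $v_{ic}$, Bob inserts
$(q^{(i)},0,0)$. All rows obey $f$, and Bob knows the denominator $Z$ of
\eqref{eq:attn}. If $v_{ic}=1$, coordinate $c$ of a correct output is at least
$(1-\eta)e^{x_{ii}}/Z$. If $v_{ic}=0$, it is at most
$\frac{1+\eta}{2}(1-\eta)e^{x_{ii}}/Z$, which is smaller.
\end{proof}

\subsection{Volumetric Spanners}
The next lemma is a variant of a result of \cite{BMV23}. We prove it in
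Appendix~\ref{app:spanner}.

\begin{lemma}\label{lem:spanner}
Every finite family $Y$ of vectors in $\R^D$ has a subfamily $B$, called a
\emph{spanner}, such that $|B|\leq2D$ and
\begin{align}
(\theta^Ty)^2\leq3\sum_{b\in B}(\theta^Tb)^2
\qquad\text{for all }y\in Y\text{ and }\theta\in\R^D.
\end{align}
It can be found deterministically in time $|Y|\cdot D^{O(1)}$ with $O(D^2)$ words of
workspace.
\end{lemma}

\subsection{Hermite Polynomials}
Let $\He_p$ be the monic Hermite polynomial of degree $p\geq1$ for the standard
Gaussian measure. Cram\'er's inequality \cite[22.14.17]{AbSt64} states that
$|\He_p(y)|\leq1.09\sqrt{p!}\,e^{y^2/4}$, and hence
\begin{align}
\He_p(y)^2\leq1.2\cdot p!\cdot e^{y^2/2}\qquad\text{for all }y\in\R.\label{eq:cramer}
\end{align}
The roots $z_1,\dots,z_p$ of $\He_p$ are the eigenvalues of the symmetric tridiagonal
matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{p-1}$. They are
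therefore symmetric about zero and lie in $[-2\sqrt p,2\sqrt p]$, so
\begin{align}
\He_p(y)^2=\prod_{j=1}^p(y^2-z_j^2)\geq(y^2-4p)^p
\qquad\text{whenever }y^2\geq4p.\label{eq:roots}
\end{align}

\section{Sublinear Space under Unstructured Sparsity is Possible}
We begin with exact zeros, where the idea is easiest to see. A token can be forgotten
if making its logit nonzero would force $s$ other logits to be nonzero as well.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Maintain $s$ lists of tokens, initially empty. Add each new token to the first list
whose keys do not span its key. If there is no such list, discard the token, add its
value to a running sum, and increment a counter. The keys in each list are linearly
independent, so at most $sd$ tokens are stored.

Suppose a discarded token $i$ has $q_t^Tk_i\neq0$. Every list spans $k_i$, so every
list contains a token with nonzero logit. The row then has at least $s+1$ nonzero
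entries. Hence on an $(s,0)$-sparse row every discarded token has $e^{x_i}=1$, and the
running sum and the counter give their exact contribution to \eqref{eq:attn}.

For the lower bound, index keys by pairs $(h,a)$ with $h\in[\lfloor d/2\rfloor]$ and
$a\in[s]$, and keep any $\min\{n-1,s\lfloor d/2\rfloor\}$ of them. Key $(h,a)$ has
entries $(a,a^2)$ in coordinates $2h-1,2h$ and zeros elsewhere. Its query has entries
$C\cdot(2a,-1)$ in the same coordinates and zeros elsewhere, where
$C=\lceil\ln(2n/(1-\eta))\rceil$. This query gives logit $C(a^2-(a-b)^2)$ to key
$(h,b)$ and logit $0$ to all keys with a different $h$. The row is $(s,0)$-sparse, and
the target logit $Ca^2$ exceeds every other one by at least $C$. So
Lemma~\ref{lem:index} applies.
\end{proof}

\begin{remark}\label{rem:weights}
Large negative logits must count as outliers. With the keys $(1,b,b^2)$ for $b\in[n-1]$,
suitable queries produce the logits $1-C(a-b)^2$. Each such row has one positive entry
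and a softmax distribution concentrated on it, yet Lemma~\ref{lem:index} gives
$\Omega(nd)$ bits for all $d\geq3$. Thus sparsity of the softmax weights does not help.
\end{remark}

\subsection{An eviction rule for approximate sparsity}
For $\tau>0$ we make two changes. We replace bases by spanners, which control the
coefficients of the linear dependence. We also lift the keys to polynomial features,
which amplifies the gap between large and small logits.

Fix a degree $p\geq1$ and a number of layers $r\geq1$. Let $D=\binom{d+p}{p}$, and let
$\phi(k)\in\R^D$ list the monomials of degree at most $p$ in the coordinates of $k$.
Algorithm~\ref{alg:peel} keeps a cache $H$ and passes evicted tokens to a
\emph{summary}, which we specify later.

\begin{algorithm}[ht]
\caption{Eviction by Peeling Spanners}\label{alg:peel}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: degree $p$, number of layers $r$. Let $H\gets\emptyset$.
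\FOR{$t=1$ to $n$}
  \STATE Receive $(q_t,k_t,v_t)$ and add token $t$ to $H$.
  \IF{$|H|=4rD$}
    \STATE $E\gets H$.
    \FOR{$\ell=1$ to $r$}
      \STATE Let $B_\ell\subseteq E$ index a spanner of $(\phi(k_j))_{j\in E}$, and set
      $E\gets E\setminus B_\ell$.
    \ENDFOR
    \STATE Pass the tokens of $E$ to the summary, and set $H\gets B_1\cup\dots\cup B_r$.
  \ENDIF
  \STATE \textbf{Output} \eqref{eq:attn}, using exact terms for $H$ and the summary for
  the evicted tokens.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Features are recomputed from the keys when needed, so apart from the summary the
algorithm uses $O(rDd+D^2)$ words. One peeling takes time $r^2D^{O(1)}$ and evicts at
least $2rD$ tokens. The amortized time per token is therefore $rD^{O(1)}$.

\begin{lemma}\label{lem:cert}
If token $i$ has been evicted by step $t$, there are disjoint sets
$B_1,\dots,B_r\subseteq[t]$, each of size at most $2D$, such that
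\begin{align}
P(q^Tk_i)^2\leq3\sum_{j\in B_\ell}P(q^Tk_j)^2
\end{align}
for every $\ell\in[r]$, every $q\in\R^d$, and every polynomial $P$ of degree at most $p$.
\end{lemma}
\begin{proof}
Take the sets from the peeling that evicted $i$. Token $i$ belonged to $E$ in all $r$
rounds. The function $k\mapsto P(q^Tk)$ equals $\theta^T\phi(k)$ for some $\theta$, so
Lemma~\ref{lem:spanner} applies to each round.
\end{proof}

The tokens in $B_\ell$ may themselves be evicted later. This costs nothing, because the
promise concerns the whole row, including the entries we can no longer compute. In
particular, no loss accumulates over successive peelings.

\begin{corollary}\label{cor:flat}
Let $r=s+1$ and $1\leq p\leq d$. On an $(s,\tau)$-sparse row, every evicted token
satisfies $|x_i|\leq6\tau\sqrt{d/p}$.
\end{corollary}
\begin{proof}
One of the $s+1$ disjoint sets contains no outlier. Taking $P(x)=x^p$ gives
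$x_i^{2p}\leq6D\tau^{2p}$. Since $D\leq(e(d+p)/p)^p\leq(2ed/p)^p$, we get
$x_i^2\leq12e\,\tau^2d/p\leq36\tau^2d/p$.
\end{proof}

\subsection{The logarithmic-dimensional regime}
The evicted tokens now have bounded logits, so they can be summarized by their moments,
as in the polynomial method of \cite{AS23}.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By padding with zeros, assume that $d=\Theta(\log n)$. Put
$\varepsilon=\sqrt{\max\{\tau,1\}/\ln n}$, which tends to zero. Run
Algorithm~\ref{alg:peel} with $r=s+1$ and $p=\lceil\varepsilon^2d\rceil$. By
Corollary~\ref{cor:flat}, on a sparse row every evicted token has
\[
|x_i|\leq6\tau/\varepsilon\leq L:=6\varepsilon\ln n.
\]
Let $\beta=(\ln(1/\varepsilon))^{-1/2}$ and $g=\lceil\beta\ln n\rceil$. For every
multi-index $\alpha$ with $|\alpha|<g$, the summary stores the sums of $k_i^\alpha$ and
of $k_i^\alpha v_i$ over the evicted tokens. The Taylor polynomial
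$T(x)=\sum_{j<g}x^j/j!$ satisfies
$T(q^Tk)=\sum_{|\alpha|<g}q^\alpha k^\alpha/\alpha!$. Hence the summary yields the sums
of $T(x_i)$ and of $T(x_i)v_i$ over the evicted tokens. For $|x|\leq L$ and large $n$,
\[
\frac{|e^x-T(x)|}{e^x}\leq e^{2L}\left(\frac{eL}{g}\right)^g
\leq\exp\left(12\varepsilon\ln n-\beta\ln\frac{\beta}{6e\varepsilon}\cdot\ln n\right)
=n^{-\omega(1)}.
\]
The values are nonnegative, so the numerator and denominator of \eqref{eq:attn} are
approximated with the same relative error, which is eventually below $\eta/3$.

Both $p$ and $g$ are $o(\log n)$, and $\binom{d+j}{j}\leq(e(d+j)/j)^j=n^{o(1)}$ whenever
$j=o(\log n)$. Thus $D$ and the size of the summary are $n^{o(1)}$, which gives the
space and time bounds.

The $\Omega(s)$ bound follows from Theorem~\ref{thm:exact}. If $\tau=\Omega(\log n)$,
let $f(u)=n$ for $u<\tau$ and $f(u)=1$ otherwise, and let $m=n^c$. Then
$\Delta_f(m)=(\ln m)^3/\tau^2=O(c^3\log n)$. For a small enough constant $c>0$,
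Theorem~\ref{thm:profile}(a), proved in the next section, gives $\Omega(n^c)$ bits.
\end{proof}

\section{When does the barrier return? The case of higher dimensions}
Corollary~\ref{cor:flat} weakens as $d$ grows. We first show that this is unavoidable,
by checking which profiles are compatible with random keys.

\begin{lemma}\label{lem:random}
Let $\eta$ be constant, $1<m\leq n$ and $\lambda>0$. Suppose that
\begin{align}
\lambda\sqrt d\geq\ln m+\lambda^2/2
\qquad\text{and}\qquad
m\,e^{-u^2/(2\lambda^2)}\leq f(u)\ \text{ for all }u>0.\label{eq:random}
\end{align}
Then every algorithm for rows obeying $f$ needs $\Omega(md)$ bits.
\end{lemma}
\begin{proof}
Since $f$ is non-increasing, the second condition also holds at $u=0$. Let
$a=(1-\eta)/16$ and $m'=\lceil am\rceil<n$. Draw $k_1,\dots,k_{m'}$ independently and
uniformly from $\{\pm1\}^d$, and put $q^{(i)}=\lambda k_i/\sqrt d$. Then
$x_{ii}=\lambda\sqrt d$. For fixed $i$, the other $m'-1\leq am$ logits $x_{ij}$ are
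independent and identically distributed. By Hoeffding's inequality and lemma,
\[
\pi(u):=\Pr[|x_{ij}|>u]\leq2e^{-u^2/(2\lambda^2)}
\qquad\text{and}\qquad
\E[e^{x_{ij}}]\leq e^{\lambda^2/2}.
\]
Call $i$ \emph{good} if both of the following hold:
\begin{enumerate}
\item[(i)] $\sum_{j\neq i}e^{x_{ij}}\leq4am\,e^{\lambda^2/2}$;
\item[(ii)] $\#\{j\neq i:|x_{ij}|>u\}\leq4am\,\pi(u)$ for all $u\geq0$.
\end{enumerate}
By Markov's inequality, (i) fails with probability at most $1/4$. For (ii) we use
Daniels' inequality \cite{Dan45}: if $U_1,\dots,U_N$ are independent and uniform on
$[0,1]$, then with probability at least $3/4$ we have $\#\{j:U_j\leq z\}\leq4Nz$ for all
$z\in[0,1]$. By the quantile transform we may assume that $|x_{ij}|>u$ exactly when
$U_j<\pi(u)$. So (ii) also fails with probability at most $1/4$.

Some choice of keys therefore has at least $m'/2$ good indices. Delete the other keys,
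which preserves (i) and (ii). By \eqref{eq:random}, the sum in (i) is at most
$4a\,e^{x_{ii}}$, which gives \eqref{eq:spike}. The count in (ii) is at most
$8af(u)<f(u)$. As $f(u)$ is an integer, the count remains at most $f(u)$ when we include
$x_{ii}$. Now apply Lemma~\ref{lem:index}.
\end{proof}

\subsection{A nearly matching algorithm}
In high dimension there are too many moments to store, so we summarize the evicted
tokens by reservoir sampling instead.

\begin{lemma}\label{lem:sample}
Consider any deterministic eviction rule, and let $L\geq0$. There is a summary of
\[
O\left(d^2\left(s+e^{L+\tau}\eta^{-2}\log(nd)\right)\right)
\]
words such that, with probability at least $9/10$, the output is a
$(1\pm\eta)$-approximation at every step where the row is $(s,\tau)$-sparse and all
evicted tokens have $x_i\leq L$.
\end{lemma}

The proof is in Appendix~\ref{app:sample}. We can now determine the critical dimension.

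\begin{proof}[Proof of Theorem~\ref{thm:profile}]
For (a), let $\lambda=2\ln m/\sqrt d$. Since $d\geq2\ln m$, we have
$\lambda^2/2\leq\ln m$, which gives the first condition in \eqref{eq:random}. The second
condition reads $\ln(m/f(u))\leq u^2d/(8\ln^2m)$, and it holds because
$d\geq8\Delta_f(m)$.

For (b), the hypothesis gives some $\tau>0$ such that, with $s=f(\tau)$,
\begin{align}
\frac{144\,\tau^2d}{\ln^2m}<\frac{\ln(m/s)}{4\ln d}.\label{eq:choice}
\end{align}
In particular $s<m$. Let $p$ be the ceiling of the left side. Then $1\leq p\leq d$,
because $\ln m\leq d$ and $d\geq3$. Run Algorithm~\ref{alg:peel} with this $p$ and
$r=s+1$. By \eqref{eq:choice} and $\ln(d+1)\leq2\ln d$,
\[
D\leq(d+1)^p\leq(d+1)\sqrt{m/s}.
\]
So the cache and workspace take $O(rDd+D^2)=O(md^2)$ words. Every row obeying $f$ is
$(s,\tau)$-sparse. By Corollary~\ref{cor:flat}, its evicted logits are at most
$L:=6\tau\sqrt{d/p}\leq\frac12\ln m$. Since $\tau\leq L$, we have $e^{L+\tau}\leq m$, and
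Lemma~\ref{lem:sample} completes the proof.
\end{proof}

\begin{corollary}\label{cor:cube}
Let $d\geq\max\{3,2\ln n\}$, let $\tau>0$, and let $\eta$ be constant. The space needed
for $(s,\tau)$-sparse rows is at least
\[
\Omega\left(d\cdot\min\left\{n,\ e^{(\tau^2d)^{1/3}/2}\right\}\right)\text{ bits and at most }
O\left(s\cdot e^{9(\tau^2d\ln d)^{1/3}}\cdot d^2\log(nd)\right)\text{ words.}
\]
\end{corollary}
\begin{proof}
Let $f(u)=n$ for $u<\tau$ and $f(u)=s$ otherwise. Then
$\Delta_f(m)\leq(\ln m)^3/\tau^2$, and $\Delta_f(m)\geq(\ln(m/s))^3/\tau^2$ for
$m\geq s$. Apply Theorem~\ref{thm:profile}(a) with
$m=\min\{n,e^{(\tau^2d)^{1/3}/2}\}$, and part (b) with
$m=s\,e^{9(\tau^2d\ln d)^{1/3}}$. If the latter exceeds $n$, store every token.
\end{proof}

\subsection{The remaining gap}
Let $\mu(d)$ be the largest $N$ for which some real $N\times N$ matrix of rank at most
$d$ has all diagonal entries at least $\ln N$ and all other entries in $[-1,1]$. Alon
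\cite{Alon09} proved that an $N\times N$ matrix with unit diagonal and off-diagonal
entries in $[-\varepsilon,\varepsilon]$ has rank
$\Omega(\log N/(\varepsilon^2\log(1/\varepsilon)))$ for
$N^{-1/2}\leq\varepsilon<1/4$. Random vectors achieve rank $O(\log N/\varepsilon^2)$.
Hence $\ln\mu(d)$ lies between $\Omega(d^{1/3})$ and $O((d\log d)^{1/3})$. To our
knowledge its true order is open. It governs our problem exactly, up to polynomial
factors in $d$ and $\log n$.

\begin{proposition}\label{prop:gap}
Let $d\geq2$ and let $\eta$ be constant. For $(1,1)$-sparse rows,
$\Omega(d\cdot\min\{n,\mu(d)\})$ bits are necessary and $O(\mu(d)\,d^2\log(nd))$ words
are sufficient.
\end{proposition}
\begin{proof}
Write $\mu=\mu(d)$, and note that $\mu\geq2$. For the lower bound, factor an extremal
matrix into queries and keys in $\R^d$, and keep
$\lceil\frac{1-\eta}{16}\min\{n,\mu\}\rceil$ of the indices. The rows are
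$(1,1)$-sparse. The left side of \eqref{eq:spike} is at most $\frac{1-\eta}{16}e\mu$,
while $e^{x_{ii}}\geq\mu$. So Lemma~\ref{lem:index} applies.

For the upper bound, let $L=\ln(\mu+1)>1$. Suppose the cache holds $\mu+1$ tokens. By
the definition of $\mu$, some cached token $i$ admits no $q$ with $q^Tk_i\geq L$ and
$|q^Tk_j|\leq1$ for all other cached $j$. Find such a token by linear programming and
evict it. On every later $(1,1)$-sparse row it has $x_i<L$, since otherwise it would be
the only outlier and $q_t$ would be such a $q$. Now apply Lemma~\ref{lem:sample}.
\end{proof}

\section{A Sharp Threshold for Sub-Gaussian Logits}
So far we have used Lemma~\ref{lem:cert} with a monomial and a single layer free of
outliers. For a sharp threshold we average over many layers and use a Hermite
polynomial. Its Gaussian second moment is $p!$, which cancels the denominator in
$D\leq(d+p)^p/p!$. The monomial $y^p$ has second moment roughly $2^pp!$ and would lose a
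factor of two in the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Throughout, $n$ is large in terms of $\sigma$. For (a), apply Lemma~\ref{lem:random}
with $\lambda=\sigma$ and $m=ne^{-\sigma^2/2}$.

For (b), note that $d=O(\log^2n)$. If $\gamma<1/\ln n$, storing every token meets the
claimed bound, so assume $\gamma\geq1/\ln n$. Set
\[
p=\left\lfloor\frac{\ln n}{10\ln\ln n}\right\rfloor,\qquad
L=\left(1-\frac\gamma2\right)\ln n,\qquad
M=\frac{L^2}{\sigma^2}-4p,\qquad
r'=\left\lceil\frac{8n(1+\ln n)\,p!}{M^p}\right\rceil.
\]
Here $M>0$. Run Algorithm~\ref{alg:peel} with degree $p$ and $r=s+r'$ layers.

\paragraph{Evicted logits are at most $L$.}
Fix a row obeying $f_{\sigma,s}$, and put $y_j=x_j/\sigma$. Let $S$ be the set of its
$s$ largest entries in absolute value. Suppose $y$ is the $(s+h)$-th largest of the
numbers $|y_j|$, where $h\geq1$. If $y>0$, letting $u$ increase to $\sigma y$ in the
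promise gives $h\leq2ne^{-y^2/2}$. This also holds trivially if $y=0$. By
\eqref{eq:cramer},
\[
\sum_{j\notin S}\He_p(y_j)^2\leq1.2\,p!\sum_{h=1}^n\frac{2n}{h}\leq2.4\,n(1+\ln n)\,p!.
\]
Let $i$ be an evicted token. At least $r'$ of the disjoint sets in
Lemma~\ref{lem:cert} avoid $S$, and one of them carries at most a $1/r'$ fraction of
this sum. Taking $P(x)=\He_p(x/\sigma)$, we obtain
\[
\He_p(y_i)^2\leq\frac{7.2\,n(1+\ln n)\,p!}{r'}<M^p.
\]
If $|x_i|\geq L$, then \eqref{eq:roots} would give $\He_p(y_i)^2\geq M^p$. Hence
$|x_i|<L$.

\paragraph{The cache is small.}
We have $D\leq(d+1)^p\leq n^{1/4}$ and $p!\,D\leq(d+p)^p$, so
\[
rD\leq(s+1)n^{1/4}+8n(1+\ln n)\left(\frac{d+p}{M}\right)^p.
\]
Since $(1-\gamma/2)^3-(1-\gamma)^2\geq\gamma/8$ on $(0,1)$ and
$d\leq(1-\gamma)^2\ln^2n/\sigma^2$,
\[
\left(1-\frac\gamma2\right)M-(d+p)\geq\frac{\gamma\ln^2n}{8\sigma^2}-5p
\geq\frac{\ln n}{8\sigma^2}-5p\geq0.
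\]
Therefore $((d+p)/M)^p\leq e^{-\gamma p/2}$. As $n^{3/4}\leq ne^{-\gamma p/2}$, the cache
and workspace take $ne^{-\gamma p/2}\cdot\mathrm{polylog}(n)$ words.

\paragraph{The summary is small.}
Let $\tau=\sigma\sqrt{\gamma p}$. Every row obeying the profile is $(s',\tau)$-sparse
with $s'=f_{\sigma,s}(\tau)\leq s+2ne^{-\gamma p/2}$. Using
$\tau\leq(\gamma p+\sigma^2)/2$ and $2p\leq\ln n$, we get
\[
L+\tau\leq\ln n-\frac{\gamma p}{2}+\frac{\sigma^2}{2}.
\]
Lemma~\ref{lem:sample}, applied with $s'$ in place of $s$, gives a summary of
$ne^{-\gamma p/2}\cdot\mathrm{polylog}(n)$ words.

Finally, $e^{-\gamma p/2}\leq n^{-\gamma/(21\ln\ln n)}$, which proves (b). For
$\gamma=C(\ln\ln n)^2/\ln n$, this factor is $(\ln n)^{-C/21}$, which gives the last
statement.
\end{proof}

\begin{remark}
The upper bounds of Theorems~\ref{thm:log}, \ref{thm:profile} and \ref{thm:gauss} also
hold if each row satisfies the promise only after an unknown constant $c$ is subtracted
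from it. Lemma~\ref{lem:cert} applies equally to $P(x-c)$, and the output of the
sampling algorithm does not change under a shift. In Theorem~\ref{thm:log}, we remember
one evicted key and center the Taylor expansion at its logit, which at most doubles $L$.
\end{remark}

\section{Conclusion}
Sparsity of the logits makes the KV cache compressible even when the pattern is unknown
and the embeddings are unbounded. The dimension at which the barrier returns depends on
the background of each row. It is of order $n/s$ for exact zeros, about $\log^3n$ for
bounded entries, and $(1+o(1))\ln^2n/\sigma^2$ for sub-Gaussian entries. These results
are asymptotic, and we have not tested the promises on trained models. Two questions
remain:
\begin{enumerate}
\item What is the order of $\ln\mu(d)$? By Proposition~\ref{prop:gap}, the answer would
close the gap in Corollary~\ref{cor:cube} for $s=\tau=1$.
\item For constant $\gamma$, Theorem~\ref{thm:gauss}(b) saves a factor
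$n^{\Omega(1/\log\log n)}$. Can the saving be made polynomial?
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}
By passing to the span of $Y$, assume that $Y$ spans $\R^D$. If $|Y|\leq2D$, take $B=Y$.
Otherwise, choose $b_1,\dots,b_D\in Y$ greedily, with $b_j$ farthest from the span of
$b_1,\dots,b_{j-1}$. Let $u_j$ be the component of $b_j$ orthogonal to that span. Then
$|y^Tu_j|\leq\|u_j\|^2$ for all $y\in Y$. The invertible linear map
$y\mapsto(y^Tu_j/\|u_j\|^2)_{j\leq D}$ sends $Y$ into $[-1,1]^D$, and it sends
$b_1,\dots,b_D$ to the columns of a triangular matrix with unit diagonal. The statement
is invariant under invertible linear maps, so we work in these coordinates.

Let $B$ consist of $b_1,\dots,b_D$ and any $D$ further members of $Y$, and let
$G=\sum_{b\in B}bb^T$. Initially $\det G\geq1$. For every $B$ of size $2D$, Hadamard's
inequality gives $\det G\leq(2D)^D$.

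While some $y\notin B$ has $y^TG^{-1}y>3$, perform the following exchange. First add $y$
to $B$, which multiplies $\det G$ by $1+y^TG^{-1}y>4$. For the updated $G$, the $2D+1$
numbers $b^TG^{-1}b$ sum to $D$, so one of them is below $1/2$. Remove that $b$, which
multiplies $\det G$ by $1-b^TG^{-1}b>1/2$. Each exchange at least doubles the
determinant, so there are at most $D\log_2(2D)$ exchanges.

At termination, the Cauchy--Schwarz inequality gives, for every $y\notin B$,
\[
(\theta^Ty)^2\leq(y^TG^{-1}y)(\theta^TG\theta)\leq3\sum_{b\in B}(\theta^Tb)^2.
\]
For $y\in B$ the claim is immediate. Each greedy step and each exchange scans $Y$ once
and handles a constant number of matrices of size $O(D)\times O(D)$. This gives the
stated time and workspace. \qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
We estimate $d+1$ sums of the form $A=\sum_{i\leq t}w_ie^{x_i}$. The weight $w_i\geq0$ is
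$1$ for the denominator and $v_{ic}$ for coordinate $c$ of the numerator. Each sum has
its own data structure.

Keep a list of the keys and weights of the $s$ heaviest evicted tokens. When the list
overflows, its lightest token moves to a \emph{pool}. For the pool we store only its
total weight $W$ and
\[
T=\left\lceil27\,e^{L+\tau}\eta^{-2}\ln(20n(d+1))\right\rceil
\]
sampled keys. When a token of weight $w>0$ enters the pool, we increase $W$ by $w$ and
replace each sample by the new key independently with probability $w/W$. At every step,
the samples $I_1,\dots,I_T$ are then independent, and each equals pool token $i$ with
probability $w_i/W$. Our estimate of $A$ is the exact contribution of the cache and the
list, plus the average of the variables $X_j=We^{x_{I_j}}$. The $d+1$ structures take
$O(d^2(s+T))$ words.

Fix a step that satisfies the hypotheses. If $W=0$, the pool contributes nothing and the
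estimate is exact. Otherwise the list is full. If it contains $a$ outliers, then it
contains $s-a$ non-outliers, while the pool contains at most $s-a$ outliers. Every token
in the list is at least as heavy as every token in the pool. Hence the non-outliers in
the list and the pool have total weight at least $W$, and so $A\geq e^{-\tau}W$.

It follows that $0\leq X_j\leq e^{L+\tau}A$. Moreover, $\E[X_j]$ is the contribution of
the pool, which is at most $A$, so $\operatorname{Var}[X_j]\leq e^{L+\tau}A^2$. By
Bernstein's inequality, the estimate differs from $A$ by more than $\eta A/3$ with
probability at most
\[
2\exp\left(-\frac{T\eta^2}{27\,e^{L+\tau}}\right)\leq\frac{1}{10n(d+1)}.
\]
A union bound over the $n$ steps and the $d+1$ sums completes the proof. \qed

\end{document}
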